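# SHARP DIMENSION EXPONENTS FOR THE ACCURACY OF DETERMINISTIC DERIVATIVE-FREE METHODS WITH POLYNOMIALLY MANY NOISY EVALUATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider functions of $n$ variables whose $q$-th derivative is $L$-Lipschitz and whose values carry an arbitrary error of size at most $\epsilon$, with $q$ fixed and $L,\epsilon$ known. We prove that, up to powers of $\ln n$, the smallest worst-case error with which a deterministic method can estimate the derivative of order $j\le q$ from polynomially many evaluations is
$$n^{a_j}L^{\frac{j}{q+1}}\epsilon^{\frac{q+1-j}{q+1}},\qquad a_j=\frac{q+1-j}{2}\left(\frac1q+\frac1{q-1}+\cdots+\frac1{q+1-j}\right).$$
The same quantities determine how closely such methods can approach local optimality on problems with initial optimality gap at most $n^b\epsilon$, for $b$ fixed and large enough.

For Lipschitz Hessians, the attainable bound on negative curvature is $n^{3/4}(L^2\epsilon)^{1/3}$. It is reached with models built from $O(n^2)$ points at two different radii, and no deterministic method lowers the exponent $3/4$ without $\exp(n^{\Omega(1)})$ evaluations. The Hessian error from an interpolation set with bounded poisedness constant carries a factor of order at least $n/\ln n$.

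**Keywords:** Derivative-free optimization, noise, fully quadratic models, second-order critical points, lower bounds.

**AMS Subject Classification:** 65D25, 90C30, 90C56, 90C60.

## 1. Introduction

Model-based derivative-free methods replace Taylor polynomials by models fitted to function values. Conn, Scheinberg, and Vicente [7] identified what such models must deliver. If one can build, on every ball, a model that obeys Taylor-like error bounds (a *fully linear* or *fully quadratic* model), then a trust-region method converges globally to first or second-order critical points. Their algorithm uses one radius for the steps and for the samples, and they obtain the error bounds from well-poised sample sets [8].

The functions to which these methods are applied are seldom computed exactly. When the values carry an error $\epsilon$, fully quadratic models cannot be built on arbitrarily small balls, and criticality can only be approached to a limited accuracy. The powers of $\epsilon$ in this accuracy are well understood. They are $\epsilon^{1/2}$ at first order for Lipschitz gradients and $\epsilon^{1/3}$ at second order for Lipschitz Hessians (see [3, 5]).

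The dependence on the dimension is less well understood. Finite differences and linear interpolation lose a factor $\sqrt n$ at first order [2, 6]. At second order, the usual analysis of a stencil of radius $\Delta$ gives a Hessian error of order $n(L\Delta+\epsilon/\Delta^2)$, which is at best $n(L^2\epsilon)^{1/3}$ (see [9, Lemma 3.3] for the first term and [3, Section 5.2] for noisy Hessian estimates). These bounds concern particular sample sets and leave open what other sets could achieve.

In this paper we find the optimal power of $n$ for deterministic methods with a polynomial budget, for every degree $q$ of smoothness and every order $j\le q$. The first exponents are the following.

| | $j=1$ | $j=2$ | $j=3$ | $j=4$ |
|---|---|---|---|---|
| $q=1$ | $1/2$ | | | |
| $q=2$ | $1/2$ | $3/4$ | | |
| $q=3$ | $1/2$ | $5/6$ | $11/12$ | |
| $q=4$ | $1/2$ | $7/8$ | $13/12$ | $25/24$ |
| one radius | $1/2$ | $1$ | $3/2$ | $2$ |

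For $j=q$ the exponent is half of the $q$-th harmonic number. It thus grows like $\frac12\ln q$, against $q/2$ for a standard stencil. We give models that attain these exponents, and an algorithm that turns them into guarantees on the gradient, on the negative curvature, and on the decrease still available at every distance from the final point. The matching lower bounds allow adaptive sampling and any use of the data.

The analysis also shows how optimal sample sets must be arranged. To attain the exponent of order $j$, a set of polynomial size must contain pairs of points at each of $j$ widely separated scales. In particular, the well-poised interpolation sets on which the noise-free theory relies do not give optimal Hessians in the presence of noise.

The closest earlier result that we know of concerns randomized methods. Jin, Liu, Ge, and Jordan [13] showed, for bounded functions with Lipschitz gradient and Hessian, that polynomially many random evaluations reach approximate second-order points with curvature accuracy $n^{1/3}(L^2\epsilon)^{1/3}$ with high probability, and that this is optimal up to logarithms. Our lower bound shows that a deterministic method needs $\exp(n^{\Omega(1)})$ evaluations to do as well. Admissible noise levels for highly smooth convex problems are studied in [14].

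Several of our tools are classical. Differencing a difference gradient is an old device (see [11] for a general treatment), and our step uses the regularization idea of [4, 16]. Deriving lower bounds from a function that is small at all sample points is standard in optimal recovery [15] and in high-dimensional integration [12]. The main new element is the construction of that function. It is an Abel–Gontcharoff polynomial [10] whose nodes are Shepard approximants [17] taken at different scales.

Our upper and lower bounds differ by powers of the logarithm of the number of evaluations, and we do not close this gap. The noise is worst-case, and the upper bounds use the values of $L$ and $\epsilon$. We count only evaluations, and for $q\ge3$ we make no claim on the arithmetic cost of a step.

The paper proceeds as follows. Section 2 describes the setting. The models are built in Section 3, and the algorithm is stated and analyzed in Section 4. Section 5 contains the main construction. The lower bounds for arbitrary deterministic methods follow in Section 6, and the consequences for the geometry of sample sets in Section 7.

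## 2. The noisy framework basics

We wish to minimize a function $f:\mathbb R^n\to\mathbb R$ from a starting point $x_0$. Vectors are measured in the Euclidean norm, and $B(x;\Delta)$ is the closed ball of center $x$ and radius $\Delta$. The norm of a $j$-linear form $T$ is the maximum of $|T[v_1,\dots,v_j]|$ over unit vectors, and $T[v]^j$ stands for $T[v,\dots,v]$.

An integer $q\ge1$ and numbers $L,\epsilon>0$ are given.

**Assumption 2.1.** *The function $f$ is $q$ times continuously differentiable, and $\|\nabla^qf(x)-\nabla^qf(y)\|\le L\|x-y\|$ for all $x,y$.*

**Assumption 2.2.** *An evaluation at $x$ returns $\tilde f(x)$, where $\tilde f$ is any function with $|\tilde f(x)-f(x)|\le\epsilon$ for all $x$.*

A pair $(f,\tilde f)$ satisfying both assumptions is called a *problem*, and $f(x_0)-\inf f$ is its *gap*. A *deterministic method* chooses each sample point, and its output, as a function of $n,q,L,\epsilon,x_0$ and of the values received so far.

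The letters $C$ and $c$ denote positive constants that depend only on $q$ and may change from line to line. In the norms above, the constants in the product and chain rules for derivatives of order at most $q+1$ are of this kind.

**The radii and the accuracies.** For $j=0,\dots,q$, let
$$\beta_j=\frac12\sum_{i=0}^{j-1}\frac1{q-i},\qquad \Delta_j=n^{\beta_j}\Big(\frac\epsilon L\Big)^{\frac1{q+1}},\qquad E_j=L\Delta_j^{q+1-j},\tag{1}$$
and let $E_{q+1}=L$. Thus $E_0=\epsilon$ and
$$E_j=n^{a_j}L^{\frac j{q+1}}\epsilon^{\frac{q+1-j}{q+1}},\qquad a_j=(q+1-j)\beta_j\le\frac j2 .$$
Since $\Delta_{j+1}^{q-j}=\sqrt n\,\Delta_j^{q-j}$, we have
$$E_{j+1}=\frac{\sqrt n\,E_j}{\Delta_j}\quad(0\le j<q),\qquad E_{q+1}=\frac{E_q}{\Delta_q}.\tag{2}$$
In particular, the ratios $E_j/E_{j+1}$ are nondecreasing in $j$. We collect the accuracies in the polynomial
$$w(t)=\sum_{j=1}^{q+1}\frac{E_j}{j!}\,t^j .$$

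## 3. Derivative-free models with several radii

We estimate each derivative by differencing the estimate of the preceding one. The error to be overcome grows from one order to the next, so the radius must grow as well.

For $p\ge1$, let $c_{p,0},\dots,c_{p,p}$ be the numbers such that $\sum_ic_{p,i}P(i)=P'(0)$ for all polynomials $P$ of degree at most $p$. Let $e_1,\dots,e_n$ be the coordinate vectors. We set $D_0(x)=\tilde f(x)$ and, for $0\le j<q$, define the $(j+1)$-linear form $D_{j+1}(x)$ by
$$D_{j+1}(x)[\,\cdot\,,e_a]=\frac1{\Delta_j}\sum_{i=0}^{q-j}c_{q-j,i}\,D_j(x+i\Delta_je_a),\qquad a=1,\dots,n.\tag{3}$$

**Theorem 3.1.** *Let Assumptions 2.1 and 2.2 hold, and let $0\le j\le q$. The forms $D_0(x),\dots,D_j(x)$ can be computed from at most $(qn+1)^j$ evaluations, and*
$$\|D_j(x)-\nabla^jf(x)\|\le\kappa E_j\quad\text{for all }x,$$
*where $\kappa\ge1$ depends only on $q$.*

*Proof:* Formula (3) uses $D_j$ at no more than $qn+1$ points, one of which is $x$. This gives the count.

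The error bound holds for $j=0$. Suppose that it holds for some $j<q$, at all points. The map $g(t)=\nabla^jf(x+te_a)$ has an $L$-Lipschitz derivative of order $q-j$. On $[0,q\Delta_j]$ it therefore differs from its Taylor polynomial of degree $q-j$ by at most $CL\Delta_j^{q+1-j}=CE_j$. The values used in (3) differ from those of $g$ by at most $CE_j$, and the formula is exact on the Taylor polynomial. Hence $T=D_{j+1}(x)-\nabla^{j+1}f(x)$ satisfies $\|T[\cdot,e_a]\|\le CE_j/\Delta_j$.

For a unit vector $v$ we obtain from (2) that
$$\|T[\cdot,v]\|\le\sum_a|v_a|\,\|T[\cdot,e_a]\|\le C\sqrt n\,E_j/\Delta_j=CE_{j+1}.\qquad∎$$

The order $n^j$ of the count cannot be reduced. With fewer than $\binom{n+j-1}{j}$ points, some nonzero homogeneous polynomial of degree $j$ centered at $x$ vanishes on the sample set, and all its multiples satisfy Assumption 2.1.

**The models.** We define
$$m(x+s)=\sum_{j=0}^q\frac1{j!}D_j(x)[s]^j,\qquad e(s)=f(x+s)-m(x+s).\tag{4}$$
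Symmetrizing a form does not increase its norm. Theorem 3.1 and Taylor's theorem thus give $|e(0)|\le\epsilon$ and
$$\|\nabla^ie(s)\|\le\kappa\,w^{(i)}(\|s\|),\qquad1\le i\le q.\tag{5}$$
Integrating the case $i=1$ along a segment, we find
$$|e(s+d)-e(s)|\le\kappa\big[w(\|s\|+\|d\|)-w(\|s\|)\big].\tag{6}$$

If $\Delta\ge\Delta_q$, then $E_j\le L\Delta^{q+1-j}$ for all $j$. In the terminology of [7], the model is then fully linear ($q=1$) or fully quadratic ($q=2$) on $B(x;\Delta)$, with constants $CL$ that do not depend on $n$.

**Remark 3.1.** For $q=2$ the constants can be made small. Compute gradients by central differences with increment $\Delta_0=(\epsilon/L)^{1/3}$. Their error is at most $\sqrt n(L\Delta_0^2/6+\epsilon/\Delta_0)=\frac76E_1$. Then take forward differences of these gradients with increment $\Delta_1=n^{1/4}\Delta_0$. This uses $2n(n+1)$ values, and the Hessian error is at most
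$$\sqrt n\Big(\frac{L\Delta_1}2+\frac{7E_1}{3\Delta_1}\Big)=\frac{17}6\,n^{3/4}(L^2\epsilon)^{1/3}.$$

## 4. Derivative-free method and its final accuracy

The models (4) are only needed when cheaper ones stop making visible progress. We therefore confine them to a criticality step. Let
$$\Delta_{min}=4E_1/E_2,\qquad W(t)=w(t)-E_1t .$$

**Algorithm 4.1 (Derivative-free method with several sampling radii).**

**Step 0 (initialization):** The point $x_0$ and the constants $q,L,\epsilon$ are given. Set $k=0$.

**Step 1 (ordinary iterations, optional):** Starting from $x_k$, perform trust-region iterations with any models and radii, using at most $(qn+1)^q$ evaluations. If they find a point $x$ with $\tilde f(x)\le\tilde f(x_k)-3\epsilon$, set $x_{k+1}=x$ and go to Step 4.

**Step 2 (criticality step):** Build the model $m_k$ given by (4) at $x_k$. Compute a global minimizer $s_k$ of
$$m_k(x_k+s)+2\kappa W(\|s\|).\tag{7}$$

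**Step 3 (termination test):** If $\|s_k\|\le\Delta_{min}$, stop and return $\hat x=x_k+s_k$. Otherwise set $x_{k+1}=x_k+s_k$.

**Step 4 (next iteration):** Replace $k$ by $k+1$ and return to Step 1.

The minimizer exists because $W$ has degree $q+1$. It solves the trust-region subproblem of radius $\|s_k\|$. For $q=2$, minimizing (7) is a cubic regularization subproblem of the type treated in [16].

**Lemma 4.1.** *Under Assumptions 2.1 and 2.2, every iteration that does not stop satisfies $f(x_{k+1})\le f(x_k)-\epsilon$.*

*Proof:* For a point accepted in Step 1 this follows from Assumption 2.2. Otherwise, let $t=\|s_k\|>\Delta_{min}$. Comparing $s_k$ with $0$ in (7) and using (6), we get
$$f(x_k)-f(x_{k+1})\ge2\kappa W(t)-\kappa w(t)\ge\kappa\Big(\frac{E_2t^2}2-E_1t\Big)\ge E_1\Delta_{min}.$$
Since $E_1/E_2\ge E_0/E_1$, the last quantity is at least $4E_0=4\epsilon$. ∎

**Theorem 4.1.** *Let Assumptions 2.1 and 2.2 hold, and let $f$ be bounded below. Algorithm 4.1 stops after at most $Cn^q\big(1+(f(x_0)-\inf f)/\epsilon\big)$ evaluations, at a point $\hat x$ such that*
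$$f(\hat x+d)\ge f(\hat x)-Cw(\|d\|)\quad\text{for all }d\in\mathbb R^n.\tag{8}$$
*Moreover, $\|\nabla f(\hat x)\|\le CE_1$ and, if $q\ge2$, $\lambda_{\min}(\nabla^2f(\hat x))\ge-CE_2$.*

*Proof:* The count follows from Lemma 4.1 and Theorem 3.1. Let $k$ be the last iteration and let $t=\|s_k\|\le\Delta_{min}$. The monotonicity of the ratios $E_j/E_{j+1}$ gives $E_{j+i}t^i\le4^iE_j$ for $j\ge1$. Hence
$$w^{(j)}(t)\le CE_j,\qquad1\le j\le q+1.\tag{9}$$

Since $s_k$ minimizes (7) and $0\le W'\le w'$ on $[0,\infty)$,
$$m_k(\hat x+d)-m_k(\hat x)\ge-2\kappa\big[w(t+\|d\|)-w(t)\big].$$
Combining this with (6) and (9), we obtain
$$f(\hat x+d)-f(\hat x)\ge-3\kappa\sum_{j=1}^{q+1}\frac{w^{(j)}(t)}{j!}\|d\|^j\ge-Cw(\|d\|).$$
This is (8), and letting $d\to0$ gives the bound on the gradient.

Finally, let $q\ge2$. The function $s\mapsto W(\|s\|)$ is twice continuously differentiable, with Hessian at most $w''(\|s\|)I$. The second-order necessary condition for (7) yields $\nabla^2m_k(\hat x)\succeq-2\kappa w''(t)I$. By (5) and (9), $\nabla^2f(\hat x)\succeq-3\kappa w''(t)I\succeq-CE_2I$. ∎

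## 5. Smooth functions hidden by the noise

In this section $Y\subset\mathbb R^n$ is an arbitrary nonempty set of at most $N$ points, where $N\ge3$. We write
$$\ell=\ln N,\qquad\nu=2\sqrt{\ell/n}.$$
Our goal is a smooth function that is below the noise level on $Y$ and whose $j$-th derivative is nearly as large as $E_j$. We begin by finding a direction in which $Y$ is almost flat.

**Lemma 5.1.** *There is a unit vector $u$ such that $|u^\top(y-y')|\le\nu\|y-y'\|$ for all $y,y'\in Y$.*

*Proof:* We may assume $\nu<1$. If $u$ is uniformly distributed on the unit sphere and $v$ is a fixed unit vector, then $|u^\top v|>\nu$ has probability at most $2\exp(-n\nu^2/2)=2N^{-2}$ [1, Lemma 2.2]. There are fewer than $N^2/2$ pairs of distinct points. ∎

We fix such a vector $u$.

**Approximating the height of the sample points.** For $h>0$ let
$$\rho(x;h)=\big(h^2+\operatorname{dist}(x,Y)^2\big)^{1/2}.$$

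**Definition 5.1.** *A function $\psi\in C^\infty(\mathbb R^n)$ follows $Y$ at scale $h$, with constant $K$, if for every $x$ and every point $\bar y\in Y$ nearest to $x$,*
$$\|\nabla^p(\psi-u^\top\bar y)(x)\|\le K\nu\,\ell^p\rho(x;h)^{1-p},\qquad0\le p\le q+1.\tag{10}$$
*Here $u^\top\bar y$ is treated as a constant in the differentiation.*

In all our uses $K$ depends only on $q$, and we omit it.

**Lemma 5.2.** *For every $h>0$ there is a function $\psi$ that follows $Y$ at scale $h$. There is also a function $\chi\in C^\infty(\mathbb R^n)$ that equals one on a neighborhood of $\{x:\operatorname{dist}(x,Y)\le h\}$, is supported in $\{x:\rho(x;h)\le e^3h\}$, and satisfies $\|\nabla^p\chi\|\le C(\ell/h)^p$ for $0\le p\le q+1$.*

*Proof:* For $y\in Y$ put
$$\rho_y(x)=(h^2+\|x-y\|^2)^{1/2},\qquad\omega_y=\rho_y^{-(\ell+1)},\qquad\Omega=\sum_{y\in Y}\omega_y,\qquad\pi_y=\frac{\omega_y}\Omega .$$
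Then $\rho=\rho(x;h)$ is the smallest of the $\rho_y(x)$.

The function $\rho_y^2$ is a quadratic, with gradient of norm at most $2\rho_y$ and Hessian $2I$. The chain rule therefore gives $\|\nabla^p\omega_y\|\le C(\ell/\rho)^p\omega_y$. Summing over $y$ gives $\|\nabla^p\Omega\|\le C(\ell/\rho)^p\Omega$. By the chain and product rules, for $1\le p\le q+1$,
$$\|\nabla^p\pi_y\|\le C(\ell/\rho)^p\pi_y,\qquad\|\nabla^p\ln\Omega\|\le C(\ell/\rho)^p.\tag{11}$$

If $\rho_y>e\rho$, then $\pi_y\rho_y\le\rho(\rho/\rho_y)^\ell\le\rho/N$. Since the $\pi_y$ sum to one, it follows that
$$\sum_y\pi_y\rho_y\le(e+1)\rho.\tag{12}$$

Define $\psi=\sum_y(u^\top y)\,\pi_y$. Then $\psi-u^\top\bar y=\sum_yu^\top(y-\bar y)\,\pi_y$. By Lemma 5.1 and the choice of $\bar y$, we have $|u^\top(y-\bar y)|\le2\nu\rho_y(x)$. Now (10) follows from (11) and (12).

For the second statement, let $g=-(\ell+1)^{-1}\ln(h^{\ell+1}\Omega)$. From $\rho^{-(\ell+1)}\le\Omega\le N\rho^{-(\ell+1)}$ we get
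$$\ln(\rho/h)-1\le g\le\ln(\rho/h).$$
Take $\chi=\vartheta\circ g$, where $\vartheta$ is a fixed smooth function equal to one on $(-\infty,1]$ and to zero on $[2,\infty)$. The required properties follow from these inequalities, from (11), and from $\rho\ge h$. ∎

**Combining the scales.** Fix $j\in\{1,\dots,q\}$. The Abel–Gontcharoff polynomial with nodes $z_0,\dots,z_{j-1}$ is the unique polynomial $G(t)=G(t;z_0,\dots,z_{j-1})$ such that
$$G^{(j)}\equiv1,\qquad G^{(k)}(z_k)=0\quad(0\le k<j).$$
By uniqueness, its value does not change when the same constant is subtracted from $t$ and from all the nodes. If we write $G(t)=\sum_{k=0}^jb_kt^k/k!$, the defining conditions become
$$b_j=1,\qquad b_k=-\sum_{i=k+1}^j\frac{b_i\,z_k^{\,i-k}}{(i-k)!}\quad(0\le k<j).\tag{13}$$
The coefficient $b_k$ does not involve $z_0,\dots,z_{k-1}$. This allows the early nodes to vary on much finer scales than the later ones.

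Assume $\nu\le1$. Given $r_0>0$, define
$$r_k=\nu^{-2\beta_k}r_0\quad(0\le k\le j),\qquad\lambda=r_j^{q+1-j}.$$
The $r_k$ are nondecreasing and satisfy $r_k^{q-k}=\nu r_{k+1}^{q-k}$. Consequently,
$$\lambda\prod_{i=k}^{j-1}(\nu r_i)=r_k^{q+1-k},\qquad r_k^{q+1-j}\le\nu\lambda\qquad(0\le k<j).\tag{14}$$

**Proposition 5.1.** *Suppose that $\nu\le1$ and that $\psi_k$ follows $Y$ at scale $r_k$, for $0\le k<j$. Then the function*
$$F(x)=\lambda\,G\big(u^\top x;\psi_0(x),\dots,\psi_{j-1}(x)\big)$$
*satisfies, for all $y\in Y$, $x\in\mathbb R^n$, and $0\le p\le q+1$,*
$$|F(y)|\le Cr_0^{q+1},\tag{15}$$
$$\|\nabla^pF(x)\|\le C\ell^p\rho(x;r_j)^{q+1-p},\tag{16}$$
$$\big|\nabla^jF(x)[u]^j-\lambda\big|\le C\ell^j\nu\lambda.\tag{17}$$

*Proof:* Fix a point $\bar x$ and a point $\bar y\in Y$ nearest to it. Put $t(x)=u^\top(x-\bar y)$ and $z_k(x)=\psi_k(x)-u^\top\bar y$, and let the functions $b_k(x)$ be given by (13). By translation invariance,
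$$F=\frac{\lambda t^j}{j!}+\sum_{k=0}^{j-1}\frac{\lambda b_kt^k}{k!}\quad\text{on }\mathbb R^n.\tag{18}$$
All derivatives below are evaluated at $\bar x$. Write
$$\rho_k=\rho(\bar x;r_k),\qquad B_k=\prod_{i=k}^{j-1}(\nu\rho_i),\qquad B_j=1.$$
The numbers $\rho_k$ are nondecreasing in $k$, while the ratios $\rho_k/r_k$ are nonincreasing.

We first show, by downward induction on $k$, that
$$\|\nabla^pb_k\|\le CB_k(\ell/\rho_k)^p,\qquad0\le p\le q+1.\tag{19}$$
This is clear for $k=j$. Let $k<i\le j$. The induction hypothesis and $\rho_i\ge\rho_k$ give $\|\nabla^pb_i\|\le CB_i(\ell/\rho_k)^p$. By (10), $\|\nabla^pz_k\|\le C\nu\rho_k(\ell/\rho_k)^p$. The product rule then yields
$$\|\nabla^p(b_iz_k^{\,i-k})\|\le CB_i(\nu\rho_k)^{i-k}(\ell/\rho_k)^p\le CB_k(\ell/\rho_k)^p,$$
and (19) follows from (13).

Next, (14) and the monotonicity of the ratios give, for $k<j$,
$$\lambda B_k=r_k^{q+1-k}\prod_{i=k}^{j-1}\frac{\rho_i}{r_i}\le r_k^{q+1-k}\Big(\frac{\rho_k}{r_k}\Big)^{j-k}=r_k^{q+1-j}\rho_k^{\,j-k}.$$
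The resulting inequality also holds for $k=j$. The function $t$ is affine with unit gradient, and $|t(\bar x)|\le\rho_k$. Hence $\|\nabla^p(t^k)\|\le C\rho_k^{k-p}$. Together with (19), this gives
$$\|\nabla^p(\lambda b_kt^k)\|\le C\ell^p\,r_k^{q+1-j}\rho_k^{\,j-p},\qquad0\le k\le j.\tag{20}$$

The three statements now follow from (18) and (20).

If $\bar x\in Y$, then $t(\bar x)=0$ and $\rho_0=r_0$. Only the term $k=0$ remains in (18), and we obtain (15).

For any $\bar x$, we have $r_k^{q+1-j}\rho_k^{j-p}\le\rho_k^{q+1-p}\le\rho_j^{q+1-p}$, which gives (16).

For $p=j$, the first term of (18) contributes exactly $\lambda$ to $\nabla^jF[u]^j$. Each of the other terms contributes at most $C\ell^jr_k^{q+1-j}$ in absolute value, and this is at most $C\ell^j\nu\lambda$ by (14). This proves (17). ∎

It remains to localize and rescale $F$.

**Theorem 5.1.** *There is a constant $\kappa_0$, depending only on $q$, with the following property. Let $1\le j\le q$, let $Y\subset\mathbb R^n$ be a nonempty set of at most $N$ points, $N\ge3$, and suppose that $n\ge\kappa_0\ell^{2j+1}$. Then there are a unit vector $u$ and a compactly supported $\phi\in C^\infty(\mathbb R^n)$ such that*

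1. *$\|\nabla^p\phi(x)\|\le L\Delta_q^{q+1-p}$ for all $x$ and $0\le p\le q+1$;*
2. *$|\phi(y)|\le\epsilon$ for all $y\in Y$;*
3. *$\nabla^j\phi(x)[u]^j\ge c\,\ell^{-j-a_j}E_j$ whenever $\operatorname{dist}(x,Y)\le\Delta_q$.*

*Proof:* We have $\ell^j\nu\le2/\sqrt{\kappa_0}$. Choose $\kappa_0$ so large that $\nu\le1$ and the right-hand side of (17) is at most $\lambda/2$.

Take $r_0=\ell\Delta_0$ and $R=\ell\Delta_q$. Then $r_j=\ell(4\ell)^{-\beta_j}\Delta_j\le R$. Let $F$ be as in Proposition 5.1, with the $\psi_k$ given by Lemma 5.2, and let $\chi$ be the cutoff of that lemma for $h=R$. On the support of $\chi$ we have $\rho(x;r_j)\le e^3R$. By (16) and the product rule,
$$\|\nabla^p(\chi F)\|\le C\ell^pR^{q+1-p}=C\ell^{q+1}\Delta_q^{q+1-p}.$$
By (15), $|\chi F|\le C\ell^{q+1}\epsilon/L$ on $Y$. The first two properties thus hold for $\phi=c_0L\ell^{-(q+1)}\chi F$, with $c_0>0$ depending only on $q$.

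If $\operatorname{dist}(x,Y)\le\Delta_q\le R$, then $\chi=1$ near $x$, and (17) gives
$$\nabla^j\phi(x)[u]^j\ge\frac{c_0}2L\ell^{-(q+1)}r_j^{q+1-j}=\frac{c_0}2\,\ell^{-j}(4\ell)^{-a_j}E_j.\qquad∎$$

## 6. Lower bounds for all deterministic methods

We can now show that the accuracy guarantees of Theorems 3.1 and 4.1 have the best possible powers of $n$. The problems that we use have small gaps, namely
$$f(x_0)-\inf f\le2L\Delta_q^{q+1}=2n^{(q+1)\beta_q}\epsilon.\tag{21}$$

**Theorem 6.1.** *Consider a deterministic method that makes at most $N-2$ evaluations, where $N\ge3$, $\ell=\ln N$, and $n\ge\kappa_0\ell^{2q+1}$. For each of the following statements there is a problem satisfying (21) on which it holds.*

1. *If the method returns an estimate $D$ of $\nabla^jf(x_0)$, where $1\le j\le q$, then $\|D-\nabla^jf(x_0)\|\ge c\,\ell^{-j-a_j}E_j$.*
2. *If it returns a point $\hat x$, then $\|\nabla f(\hat x)\|\ge c\,\ell^{-3/2}E_1$.*
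3. *If it returns a point $\hat x$ and $q\ge2$, then $\lambda_{\min}(\nabla^2f(\hat x))\le-c\,\ell^{-2-a_2}E_2$.*
4. *If it returns a point $\hat x$ and $\delta\in(0,\Delta_q]$ is given, then*
$$f(\hat x)-\min_{\|d\|\le\delta}f(\hat x+d)\ge c\,\ell^{-3q/2}w(\delta).$$

*Proof:* Run the method, answering zero to every evaluation. Let $Y$ consist of $x_0$, the sample points, and the returned point if there is one. For a given $j$, let $u$ and $\phi$ be as in Theorem 5.1.

Let $f$ be either $\phi$ or $-\phi$, and let $\tilde f$ equal zero on $Y$ and $f$ elsewhere. Both choices are problems satisfying (21). On both, the method receives only zeros, so it repeats the same run and returns the same output.

The $j$-th derivatives of the two functions at $x_0$ are at distance $2\|\nabla^j\phi(x_0)\|$ from each other. This proves the first statement. The second follows with $j=1$ and $f=\phi$, and the third with $j=2$ and $f=-\phi$.

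For the fourth, choose $j\in\{1,\dots,q\}$ to maximize $E_j\delta^j$. Since $\delta\le\Delta_q$, we have $E_{q+1}\delta^{q+1}\le E_q\delta^q$, and so $w(\delta)\le CE_j\delta^j$. Let $g(t)=\phi(\hat x+tu)-\phi(\hat x)$. The $j$-th forward difference of $g$ at $0$ with increment $\delta/j$ equals $(\delta/j)^jg^{(j)}(\xi)$ for some $\xi\in[0,\delta]$. Hence
$$|g(t)|\ge c\,\ell^{-j-a_j}E_j\delta^j$$
for some $t\in[0,\delta]$. We choose the sign of $f$ so that this change is a decrease, and use $j+a_j\le3q/2$. ∎

Fix $b\ge(q+1)\beta_q+1$ and consider the problems with gap at most $n^b\epsilon$. Algorithm 4.1 needs only polynomially many evaluations on them. For any polynomial budget, $\ell=O(\ln n)$ and Theorem 6.1 applies for all large $n$. The upper and lower bounds then agree up to powers of $\ln n$. They still agree up to $n^{o(1)}$ for budgets as large as $\exp(n^{o(1)})$.

For $q=2$, the best guarantee on the measure $\sigma(x)=\max\{\|\nabla f(x)\|,-\lambda_{\min}(\nabla^2f(x))\}$ used in [7] is therefore, in the same sense,
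$$\max\big\{n^{1/2}(L\epsilon^2)^{1/3},\ n^{3/4}(L^2\epsilon)^{1/3}\big\}.$$
The next result bounds the cost of doing better.

**Corollary 6.1.** *Let $q=2$ and $0<\gamma\le1/2$. Suppose that a deterministic method makes at most $N-2$ evaluations, $N\ge3$, and that on every problem with gap at most $2n^{9/4}\epsilon$ it returns a point with*
$$\lambda_{\min}(\nabla^2f(\hat x))\ge-n^{3/4-\gamma}(L^2\epsilon)^{1/3}.$$
*Then $N\ge\exp(c\,n^{4\gamma/11})$.*

*Proof:* Either $n<\kappa_0\ell^5$, or the third statement of Theorem 6.1 gives $\ell^{11/4}\ge cn^\gamma$. Since $4\gamma/11<1/5$, we have $\ell\ge cn^{4\gamma/11}$ in both cases. ∎

**Remark 6.1.** A short random seed does not help. If a method uses $k$ random bits, let $Y$ be the union of its $2^k$ possible runs. The second and third statements of Theorem 6.1 then hold for all seeds at once, with $\ell=\ln(2^kN)$ in both the hypothesis and the conclusion.

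**Remark 6.2.** For $q\ge2$, the lower bound on the gradient also holds for strongly convex functions, if (21) is dropped. Let $\mu=2L\Delta_q^{q-1}$ and generate $Y$ by answering with the exact values of $\frac\mu2\|x\|^2$. The functions $\frac\mu2\|x\|^2\pm\phi$ are both consistent with these answers, and their Hessians lie between $\frac\mu2I$ and $\frac{3\mu}2I$. One of them has gradient norm at least $\|\nabla\phi(\hat x)\|$ at $\hat x$.

## 7. Conditions on the geometry of sample sets

We finally ask which sample sets can attain the optimal accuracy. For a finite set $Y$ and $x\in Y$, let $\mathcal E_j(Y,x)$ be the smallest worst-case error, over all problems, of an estimate of $\nabla^jf(x)$ computed from the values of $\tilde f$ on $Y$. As in the proof of Theorem 6.1,
$$\mathcal E_j(Y,x)\ge\|\nabla^j\phi(x)\|\tag{22}$$
for every $\phi$ that satisfies Assumption 2.1 and has $|\phi|\le\epsilon$ on $Y$.

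We keep the notation $\ell,\nu,u$, with $N=\max\{3,|Y|\}$. We also fix a smooth function $\zeta$ on $\mathbb R^n$ with $\zeta(0)=1$ and support in the open ball of radius $1/2$. We take it to be a fixed function of $\|x\|^2$, so that its derivatives are bounded independently of $n$.

**Sets with one radius.** The first result covers the standard finite-difference stencils, for which $A$ below is a constant.

**Proposition 7.1.** *Let $x\in Y\subset B(x;\Delta)$, and suppose that distinct points of $Y$ are at distance at least $\Delta/A$. Then, for $1\le j\le q$ and whatever the value of $\Delta$,*
$$\mathcal E_j(Y,x)\ge c\,A^{-j}(n/\ell)^{j/2}L^{\frac j{q+1}}\epsilon^{\frac{q+1-j}{q+1}}.$$

*Proof:* The polynomial $P(z)=(u^\top(z-x))^j$ satisfies $|P|\le(\nu\Delta)^j$ on $Y$. Applying (22) to $\epsilon(\nu\Delta)^{-j}P$ gives $\mathcal E_j\ge\epsilon(\nu\Delta)^{-j}$.

Now consider
$$Q(z)=P(z)-\sum_{y\in Y}P(y)\,\zeta\big(A(z-y)/\Delta\big).$$
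The terms of the sum have disjoint supports. Hence $Q$ vanishes on $Y$, equals $P$ near $x$, and satisfies $\|\nabla^{q+1}Q\|\le C(\nu\Delta)^j(A/\Delta)^{q+1}$. Applying (22) to a multiple of $Q$ gives $\mathcal E_j\ge cL(\Delta/A)^{q+1}(\nu\Delta)^{-j}$.

The geometric mean of the two bounds, with weights $\frac{q+1-j}{q+1}$ and $\frac j{q+1}$, is the stated one. ∎

Recall that the Lagrange polynomials of an interpolation set that is $\Lambda$-poised in a ball are bounded by $\Lambda$ in absolute value on that ball [8].

**Corollary 7.1.** *Let $q=2$ and $n\ge2$. If $Y\subset B(x;\Delta)$ contains $x$ and is $\Lambda$-poised for quadratic interpolation in $B(x;\Delta)$, then*
$$\mathcal E_2(Y,x)\ge\frac{c\,n}{\Lambda^2\ln n}\,(L^2\epsilon)^{1/3}.$$

*Proof:* Let $P$ be a Lagrange polynomial. Central differences along diameters give $\|\nabla P(x)\|\le\Lambda/\Delta$ and $\|\nabla^2P\|\le4\Lambda/\Delta^2$. Thus $\|\nabla P\|\le5\Lambda/\Delta$ on the ball. Since $P$ is one at its own point and zero at the others, Proposition 7.1 applies with $A=5\Lambda$ and $N=(n+1)(n+2)/2$. ∎

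**Every radius is needed.** The estimate $D_j$ uses the radii $\Delta_0,\dots,\Delta_{j-1}$. A sample set that misses any one of these scales loses a power of $n$.

**Theorem 7.1.** *Fix $0\le k<j\le q$ and $0<\theta<1/(2q)$. For each $n$, let $x\in Y\subset\mathbb R^n$ with $\ell=n^{o(1)}$, and suppose that no distance between two points of $Y$ lies in $[n^{-\theta}\Delta_k,\,n^\theta\Delta_k]$. Then, as $n\to\infty$,*
$$\mathcal E_j(Y,x)\ge n^{\theta\frac{q+1-j}{q+1}-o(1)}E_j .$$

*Proof:* Let $A=n^\theta$ and $r_0=A^{1/(q+1)}\ell\Delta_0$, and define the $r_i$ and $\lambda$ as in Section 5. Then $r_k=n^{\theta/(q+1)+o(1)}\Delta_k$. For large $n$, no distance between points of $Y$ therefore lies in $[r_k/(A\ell),r_k]$.

Let $Y'$ be a maximal subset of $Y$ with mutual distances greater than $r_k$. Every $y\in Y$ is within $r_k$ of some $y'\in Y'$, and hence within $r_k/(A\ell)$ of it.

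Take $\psi_0,\dots,\psi_{j-1}$ from Lemma 5.2, and replace $\psi_k$ by
$$\psi_k(z)+\sum_{y'\in Y'}\big(u^\top y'-\psi_k(y')\big)\,\zeta\big((z-y')/r_k\big).$$
The coefficients in the sum are at most $C\nu r_k$ in absolute value, the supports are disjoint, and $r_k\le\rho(z;r_k)\le2r_k$ on them. The new $\psi_k$ thus still follows $Y$ at scale $r_k$. In particular, $\|\nabla\psi_k\|\le C\nu\ell$. It also satisfies $\psi_k(y')=u^\top y'$ on $Y'$. With Lemma 5.1, we conclude that
$$|\psi_k(y)-u^\top y|\le C\nu r_k/A\quad\text{for all }y\in Y.$$

Put $r'_k=r_k/A$ and $r'_i=r_i$ for $i\ne k$. This sequence is nondecreasing for large $n$, because $r_k/r_{k-1}\ge\nu^{-1/q}\ge A$ when $k\ge1$. At a point of $Y$, the nodes in (13) satisfy $|z_i|\le C\nu r'_i$. The induction that proved (19), with $p=0$ and $r'_i$ in place of $\rho_i$, gives $|b_0|\le C\prod_{i<j}(\nu r'_i)$. By (14), the function $F$ of Proposition 5.1 then satisfies
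$$|F(y)|\le Cr_0^{q+1}/A=C\ell^{q+1}\epsilon/L\quad\text{for all }y\in Y.$$

By (16), $\|\nabla^{q+1}F\|\le C\ell^{q+1}$ everywhere. Hence (22) applies to $\phi=c_0L\ell^{-(q+1)}F$, with $c_0>0$ depending only on $q$. For large $n$, (17) gives
$$\mathcal E_j(Y,x)\ge\frac{c_0}2L\ell^{-(q+1)}\lambda\ge c\,A^{\frac{q+1-j}{q+1}}\ell^{-j-a_j}E_j,$$
and the theorem follows. ∎
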